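# Order versus settling time of continuous state and parameter estimators: limits to compressing the moving horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under persistence of excitation with window $T$ and level $\alpha$, moving horizon estimation (MHE) of states and parameters converges with a horizon and a settling time of order $T+\log(1/\alpha)$. We ask whether an estimator with less memory can be equally fast in the worst case, admitting every deterministic recursion with continuous update maps. For a fixed polynomial system with three states and one parameter, the best settling time with $D$ estimator states is $T\alpha^{-\Theta(1/D)}$, provided that $6\le D\lesssim\log(1/\alpha)\lesssim T\le1/\alpha$. For a fixed system of finite smoothness and $T$ polylogarithmic in $1/\alpha$, no order $D\lesssim T/\log(1/\alpha)$ improves on the exponent of a grid search. Among such estimators, the memory of MHE is worst-case optimal up to a constant factor if $3\le T\lesssim\log(1/\alpha)$, and up to a logarithmic factor if $\log(1/\alpha)\le T\le\alpha^{-1/8}$.

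## 1. Introduction

An adaptive observer summarizes past data in a fixed number of variables. A moving horizon estimator stores a window of raw data, and its guarantees call for a longer window as the excitation becomes weaker or rarer. We show that this additional memory can be necessary for fast convergence, even with a single parameter and no noise.

Schiller and Müller (2023a) proved robust exponential convergence of MHE for joint state and parameter estimation, and constructed the required Lyapunov function for a class of parameter-affine systems. Under persistence of excitation (PE) with window $T$ and level $\alpha$, their horizon must cover the window and must compensate for the conditioning of the Lyapunov function. A horizon of order $T+\log(1/\alpha)$ does both and gives a settling time of the same order. Later schemes tolerate a loss of excitation (Schiller and Müller, 2023b; Muntwiler et al., 2023). Their horizon conditions are again sufficient ones, which leaves open whether a different design could be as fast with far less memory.

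For linear time-varying systems, adaptive observers of fixed order are available (Guyader and Zhang, 2003). When the output depends nonlinearly on the parameter, one can run a bank of observers (Chong et al., 2015) or explore the parameter set over time (Tyukin et al., 2013). The former approach spends memory and the latter spends time.

Lower bounds on such tradeoffs are known in learning theory (Raz, 2018; Sharan et al., 2019). They count bits, use independent random samples, and let the parameter dimension grow. For real-valued memory, the use of the Borsuk–Ulam theorem against continuous encoders is classical (DeVore et al., 1989). Closest to our setting, Qureshi (2026) bounds the dimension of continuous summaries from which a recurrent state can be recomputed after a parameter change; see also Jenkinson Alvarez (2026). Such results show that some information about the past is lost. Under PE, however, every new window determines the parameter again. A bound on the settling time must therefore keep the estimator ignorant over many windows, each of which is fully informative.

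*Contribution.* We prove such bounds for all deterministic estimators with continuous updates and worst-case exciting inputs. All our systems satisfy the assumptions of Schiller and Müller (2023a).

- For a first-order lag with an unknown pole and intermittent measurements, we determine the tradeoff between order and settling time up to a constant in the exponent, in the range stated in the abstract (Theorem 8). Every fixed order needs time polynomial in $1/\alpha$, whereas MHE needs time $O(T+\log(1/\alpha))$. For a seven-state variant, a lower bound with the same exponent holds already for $T=3$ (Theorem 9).
- For a system that is $C^r$ in the state, orders $D\lesssim T/\log(1/\alpha)$ need time $\alpha^{-1/(2r)+o(1)}$ when $T$ is polylogarithmic in $1/\alpha$. This exponent is sharp (Theorem 10).
- Consequently, in the ranges of Corollary 11, neither term of the horizon $T+\log(1/\alpha)$ can be removed without slowing convergence.

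*Notation.* We let $\alpha\in(0,1/e]$, $\ell:=\log(1/\alpha)$, and $N_0:=T+\ell$. The symbols $c$ and $\bar c$ denote sufficiently small and sufficiently large positive constants. They depend only on the system and may change between occurrences. We write $(a)_+=\max\{a,0\}$, and $\mathbb S^\nu$ is the unit sphere in $\mathbb R^{\nu+1}$. Divided differences are denoted by $Z[\theta,\vartheta]=(Z(\theta)-Z(\vartheta))/(\theta-\vartheta)$, with $Z[\theta,\theta]=Z'(\theta)$.

## 2. Problem setup

We consider systems

$$x_{t+1}=f(x_t,u_t)+G\theta,\qquad y_t=Cx_t+d_t,\tag{1}$$

with state $x_t\in\mathbb X\subset\mathbb R^n$, known input $u_t\in\mathbb U$, noise $d_t$, and a constant scalar parameter $\theta\in\Theta$.

**Assumption 1 (Contraction).** The sets $\mathbb X,\mathbb U$ are compact, $\mathbb X$ is convex and invariant under (1), and $\Theta$ is a compact interval of length $|\Theta|>0$. The maps $f$ and $\partial_xf$ are continuous. The matrix

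$$A(x,\tilde x,u):=\int_0^1\partial_xf(\tilde x+s(x-\tilde x),u)\,ds$$

satisfies $A^\top PA\preceq\mu P$ on $\mathbb X^2\times\mathbb U$ for some $P\succ0$ and $\mu\in(0,1)$.

This is the special case of Schiller and Müller (2023a, Sec. 4) with constant $G$ and no output injection. In all examples below, $A$ is bounded and lower triangular, with diagonal entries of modulus at most $3/4$. Hence a suitable diagonal $P$ exists.

**Definition 2 (Exciting trajectory).** A trajectory $(x_t,u_t,\theta)_{t\ge0}$ is *$(T,\alpha)$-exciting* if the following holds for every $t_0\ge0$ and every solution $(\tilde x_t)_{t\ge t_0}$ with the same input, any $\tilde x_{t_0}\in\mathbb X$, and any $\tilde\theta\in\Theta$. The filter

$$Y_{t+1}=A(x_t,\tilde x_t,u_t)Y_t+G,\qquad Y_{t_0}=0,\tag{2}$$

satisfies

$$\sum_{j=1}^T\|CY_{t-j}\|^2\ge\alpha\qquad\text{for all }t\ge t_0+T.\tag{3}$$

Along such a trajectory, the PE hypothesis of Schiller and Müller (2023a) holds on every horizon, whichever trajectory the optimizer returns.

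An *estimator of order $D\ge1$* is a recursion

$$\xi_{t+1}=\phi_t(\xi_t,u_t,y_t),\qquad(\hat x_t,\hat\theta_t)=\psi_t(\xi_t),\tag{4}$$

on a subset of $\mathbb R^D$, with fixed $\xi_0$, continuous maps $\phi_t$, and arbitrary maps $\psi_t$. It may be tailored to the system, $T$, and $\alpha$. No bound is imposed on its gains or its computational effort.

This covers extended Kalman filters, adaptive observers with continuous update laws, and fixed observer banks with any selection rule. Some regularity of $\phi_t$ is needed, since otherwise one real number can encode the entire past.

**Definition 3 (Settling time).** The settling time of (4) is the least $\tau$ such that $|\hat\theta_t-\theta|\le|\Theta|/5$ for all $t\ge\tau$ along all $(T,\alpha)$-exciting trajectories with $d\equiv0$. Its infimum over all estimators of order $D$ is denoted by $\tau^*(D,T,\alpha)$.

## 3. Moving horizon estimation and sequential search

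We first provide two upper bounds. The difference $x_t-\tilde x_t-Y_t(\theta-\tilde\theta)$ is multiplied by $A$ in each step. Hence

$$\|x_t-\tilde x_t-Y_t(\theta-\tilde\theta)\|\le\bar c\mu^{(t-t_0)/2}\|x_{t_0}-\tilde x_{t_0}\|,\qquad\|Y_t\|\le\bar c.\tag{5}$$

Let $N\ge T$, and let $|\cdot|_T$ be the Euclidean norm of a signal over the $T$ instants preceding $t_0+N$. Along exciting trajectories, $|CY|_T\ge\sqrt\alpha$, and (5) gives

$$\Big|\,|C(x-\tilde x)|_T-|CY|_T\,|\theta-\tilde\theta|\,\Big|\le\bar c\mu^{(N-T)/2}\|x_{t_0}-\tilde x_{t_0}\|.\tag{6}$$

Standard MHE feeds back a minimizer that may depend discontinuously on the data. The following variant has the form (4), so the continuity requirement does not itself prevent fast convergence.

**Proposition 4 (Continuous MHE).** *Let Assumption 1 hold. There is an estimator of order at most $\bar cN_0$ whose error $e_t=(x_t-\hat x_t,\theta-\hat\theta_t)$ satisfies*

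$$\|e_t\|\le\exp(\bar cN_0)\max\Big\{\rho^t\|e_0\|,\ \max_{1\le j\le t}\rho^{j-1}\|d_{t-j}\|\Big\},\qquad\rho=\mu^{1/8},\tag{7}$$

*along all $(T,\alpha)$-exciting trajectories. In particular, its settling time is at most $\bar cN_0$.*

**Proof.** Write $\hat\chi_t=(\hat x_t,\hat\theta_t)$. For $t<N$, simulate (1) from $\hat\chi_0\in\mathbb X\times\Theta$, so that $\|e_t\|\le\bar c\|e_0\|$.

For $t\ge N$ and $\chi=(\tilde x_{t-N},\tilde\theta)\in\mathbb X\times\Theta$, put $\chi^+=(\tilde x_t,\tilde\theta)$ and

$$J_t(\chi)=\mu^N\|\chi-\hat\chi_{t-N}\|^2+\sum_{j=1}^N\|y_{t-j}-C\tilde x_{t-j}\|^2.$$

Let $\chi_\circ=(x_{t-N},\theta)$. By (5) and (6), with $B=\bar c\mu^{-T}/\alpha$,

$$\|\chi^+-\chi_\circ^+\|^2\le B\big(J_t(\chi)+J_t(\chi_\circ)\big)\qquad\text{for all }\chi.$$

Define

$$\hat\chi_t:=\arg\min_{\zeta\in\mathbb X\times\Theta}\ \max_{\chi\in\mathbb X\times\Theta}\big(\|\zeta-\chi^+\|^2-BJ_t(\chi)\big).$$

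The maximum is strongly convex in $\zeta$ and jointly continuous in $\zeta$ and the data. The minimizer is therefore unique and continuous in the data. Storing the last $N$ inputs, outputs, and estimates gives a recursion (4) of order at most $\bar cN$.

The choice $\zeta=\chi_\circ^+$ bounds the optimal value by $BJ_t(\chi_\circ)$. Inserting $\chi=\chi_\circ$ then yields

$$\|e_t\|^2\le2B\mu^N\|e_{t-N}\|^2+2B\sum_{j=1}^N\|d_{t-j}\|^2.$$

Choose $N\in[T,\bar cN_0]$ with $2B\mu^{N/2}\le1$. Iteration gives

$$\|e_t\|^2\le\mu^{-N/2}\Big(\bar c\mu^{t/2}\|e_0\|^2+2B\sum_{j=1}^t\mu^{j/2}\|d_{t-j}\|^2\Big),$$

and (7) follows by summing a geometric series. ∎

At the other extreme, one can examine small parts of $\Theta$ one after another.

**Proposition 5 (Sequential search).** *Let Assumption 1 hold, and let $f$ have continuous $x$-derivatives up to order $k\ge1$. There is $R\ge1$ such that the solution from a fixed initial state with parameter $\vartheta$ satisfies $\|\partial_\vartheta^kC\tilde x_t\|\le k!R^k$ for all inputs and times. For every such $R$ and every $D\ge(n+2)k+1$,*

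$$\tau^*(D,T,\alpha)\le\bar cN_0R\,(T/\alpha)^{1/(2k)},$$

*where $\bar c$ is independent of $k$ and $R$.*

**Proof.** Each derivative $\partial_\vartheta^j\tilde x_t$ obeys a linear recursion with the contracting matrix $\partial_xf$, driven by terms that involve only lower derivatives. Induction on $j$ gives the existence of $R$.

Put $\eta=\sqrt\alpha\,|\Theta|/50$. Divide $\Theta$ into at most $\bar cR(T/\alpha)^{1/(2k)}$ intervals whose half-length $\varepsilon$ satisfies $\varepsilon\le|\Theta|/10$ and $\sqrt T(R\varepsilon)^k\le\eta$. Choose $N\in[T,\bar cN_0]$ so that the right-hand side of (6) is at most $\eta$.

Devote an epoch of $N$ steps to each interval $I$. Starting from a fixed state, propagate the Taylor coefficients of $\tilde x_t(\vartheta)$ of degree less than $k$ at the midpoint of $I$. During the last $T$ steps, accumulate the sum $Q(\vartheta)$ of squared output residuals of this Taylor polynomial. These operations are continuous and use $nk+2k-1$ variables.

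By (6) and Taylor's theorem, $Q(\theta)\le4\eta^2$ if $\theta\in I$. Conversely, $Q(\vartheta)<9\eta^2$ with $\vartheta\in I$ implies $|\theta-\vartheta|\le5\eta/\sqrt\alpha=|\Theta|/10$.

Assign to $I$ the weight $(9\eta^2-\min_IQ)_+$, which is continuous in $Q$. Some weight is positive, and every midpoint with positive weight is within $|\Theta|/5$ of $\theta$. Two further variables accumulate the numerator and the denominator of the weighted mean of the midpoints. After the last epoch, output this mean. ∎

**Remark 6 (State-independent $A$).** If $A$ depends only on $u$, then $\tilde x_t$ is affine in $\vartheta$. One epoch with $k=2$, followed by minimization of $Q$ over $\Theta$, gives settling time $O(N_0)$ at a fixed order. The lower bounds below thus rely on the state dependence of $A$ that Schiller and Müller (2023a) permit.

## 4. Lower bounds for polynomial systems

Our lower bounds share one construction. Fix an estimator and $K+1$ equally spaced *candidates* in $\Theta$, including both endpoints. We design one input for each candidate, frame by frame, and discard a few candidates in each frame. All survivors produce zero outputs and lead to the same estimator state at the end of each frame.

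Suppose that at most $K/2$ candidates have been discarded when a frame ends at time $t$. Then two survivors are at least $|\Theta|/2$ apart and receive the same estimate. If their trajectories can be continued so as to be exciting for all time, the settling time exceeds $t$.

When frames have length $\lfloor T/4\rfloor$, we use the following fact:

> **(F)** Each window in (3) contains a complete frame that starts no earlier than $t_0+T/2$.

Continuity enters only through the next lemma. It is a standard consequence of the Borsuk–Ulam theorem for maps into complexes, compare Izydorek and Jaworowski (1995). A proof is given in the appendix.

**Lemma 7.** *Every continuous map $F:\mathbb S^{2D+1}\to\mathbb R^D$ is constant on some compact connected set that contains a pair of antipodal points.*

Consider the system

$$w^+=\theta,\qquad z^+=wz+a,\qquad s^+=vz,\qquad y=s+d,\tag{8}$$

with $\Theta=[\frac14,\frac12]$, $\mathbb X=\Theta\times[-2,2]^2$, and input $(a,v)\in[-1,1]\times[0,1]$. It describes a first-order lag with unknown pole, observed through a sensor that is switched on by $v$.

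**Theorem 8.** *For system (8), if $1\le D\le c\ell$ and $T\ge\bar c\ell$, then*

$$\tau^*(D,T,\alpha)\ge c\,T\,\alpha^{-1/(8D+6)}.$$

*This holds even if the initial state is known. If in addition $D\ge6$ and $T\le1/\alpha$, then $\tau^*(D,T,\alpha)\le\bar c\,T\alpha^{-10/D}$.*

**Proof.** For the upper bound, note that $C\tilde x_t(\vartheta)$ is a polynomial with coefficients in $[-2,2]$. Its modulus is at most $8$ on the complex disc $|\vartheta|\le3/4$. By Cauchy's estimate, Proposition 5 applies with $R=32$ and $k=\lfloor(D-1)/5\rfloor\ge D/10$.

The lower bound is proved in three parts. We express the filter through polynomials, hide such polynomials from the estimator, and finally verify excitation.

**Part I.** Let $z_0=s_0=0$. Define $Z_0=0$ and $Z_{t+1}(\vartheta)=\vartheta Z_t(\vartheta)+a_t$, so that $z_t=Z_t(\theta)$. On $\Theta$ we have $|Z_t|\le2$, $|Z_t'|\le4$, and $|Z_t''|\le16$. In particular, $Z_t[\theta,\cdot]$ is $8$-Lipschitz.

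For $j=t-t_0\ge1$, the $z$-component of (2) obeys

$$Y^z_{t+1}=\tfrac12(\theta+\tilde\theta)Y^z_t+\tfrac12(z_t+\tilde z_t),\qquad Y^z_{t_0+1}=0.$$

The sequence $Z_t[\theta,\tilde\theta]$ obeys the same recursion with $Z_t(\tilde\theta)$ in place of $\tilde z_t$, and $|\tilde z_t-Z_t(\tilde\theta)|\le8\cdot2^{-j}$. Induction gives

$$|Y^z_t-Z_t[\theta,\tilde\theta]|\le8j\,2^{-j}.\tag{9}$$

Moreover, $CY_{t+1}=v_tY_t^z$.

**Part II.** Put $\nu=2D+1$. For a number $\sigma>0$ to be specified, let

$$M=\big\lfloor\sigma^{-1/(2\nu+1)}/324\big\rfloor,\qquad K=\nu M,\qquad\delta=(36M)^{-\nu}/32,$$

and suppose that $M\ge4$. Since $\nu\ge3$, these definitions imply

$$\sigma\le\delta^2/(100K).\tag{10}$$

Identify $\mathbb S^\nu$ with the polynomials of degree at most $\nu$ whose coefficient vector has unit Euclidean norm. Each $p\in\mathbb S^\nu$ satisfies $|p|\le32\delta$ at no more than $\nu$ candidates. Indeed, the candidates have spacing $1/(4K)$. Lagrange interpolation at $\nu+1$ such candidates would bound the sum of the absolute coefficients of $p$ by

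$$32\delta\sum_{i=0}^\nu\frac{(3/2)^\nu(4K)^\nu}{i!\,(\nu-i)!}=32\delta\frac{(12K)^\nu}{\nu!}\le\Big(\frac e3\Big)^\nu<1,$$

which is impossible.

We now describe a *round* of $\nu+3$ steps, with $v=0$. At its start, all survivors share the estimator state, and the current polynomial $Z_{\rm old}$ of each survivor $\theta$ vanishes at $\theta$.

Let $F(p)$ be the estimator state reached by applying the coefficients of $p\in\mathbb S^\nu$ as the next $\nu+1$ values of $a$, leading coefficient first, with zero outputs. By Lemma 7, $F$ is constant on a compact connected set $\mathcal F$ containing some pair $\pm p_*$.

Discard the at most $\nu$ candidates with $|p_*(\theta)|\le32\delta$. For every other survivor, connectedness and $\theta^2\ge1/16$ give

$$\{\theta^2p(\theta):p\in\mathcal F\}\supseteq[-2\delta,2\delta].$$

For $|\beta|\le2\delta$, let $p_{\theta,\beta}$ be the lexicographically smallest $p\in\mathcal F$ with $\theta^2p(\theta)=-\beta$. This is a Borel function of $\beta$.

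Take $(b_0,b_1)\in[-\delta,\delta]^2$, the same for all survivors. For survivor $\theta$, set $\beta=b_1\theta+b_0$ and apply the coefficients of $p_{\theta,\beta}$, followed by $b_1$ and $b_0$. Afterwards, the estimator state is again common to all survivors. The new polynomial

$$Z(\vartheta)=\vartheta^{\nu+3}Z_{\rm old}(\vartheta)+\vartheta^2p_{\theta,\beta}(\vartheta)+b_1\vartheta+b_0$$

again vanishes at $\theta$.

For fixed $\theta$ and $\vartheta$, the number $Z[\theta,\vartheta]-b_1$ depends on $(b_0,b_1)$ only through $\beta$. Draw $(b_0,b_1)$ uniformly. Then $(\beta,b_1)$ has density at most $1/(4\delta^2)$, and $|\beta|\le3\delta/2$. Hence

$$\Pr\big(|Z[\theta,\vartheta]|\le3\sigma\big)\le\frac{3\delta\cdot6\sigma}{4\delta^2}=\frac{9\sigma}{2\delta}.\tag{11}$$

Each frame contains two rounds. Fix a net of at most $2/\sigma$ points such that every point of $\Theta$ is within $\sigma/8$ of the net. At the start of a frame, declare all pairs of a survivor $\theta$ and a net point $\vartheta$ *open*. A round closes a pair if it produces $|Z[\theta,\vartheta]|>3\sigma$.

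By (11) and averaging, in each round we can fix $(b_0,b_1)$ so that at most a fraction $9\sigma/(2\delta)$ of the open pairs stays open. By (10), their number after two rounds is at most

$$2K\cdot\frac2\sigma\Big(\frac{9\sigma}{2\delta}\Big)^2=\frac{81K\sigma}{\delta^2}<1.$$

By the Lipschitz bound, the two polynomials produced for each survivor $\theta$ therefore satisfy

$$\max_{i=1,2}|Z^{(i)}[\theta,\vartheta]|\ge2\sigma\qquad\text{for all }\vartheta\in\Theta.\tag{12}$$

During $W=\lfloor M/4\rfloor$ frames, at most $2\nu W\le K/2$ candidates are discarded. Afterwards, continue with $\mathcal F=\mathbb S^\nu$ and $p_*=1$. The estimator states may then separate, but no further candidate is discarded and (12) holds in every frame.

**Part III.** Take $\sigma=\sqrt\alpha$, so that $D\le c\ell$ ensures $M\ge4$. After each round, apply $(a,v)=(0,1)$ and then $(0,0)$. The output stays zero because $Z(\theta)=0$. Pad each frame with zero inputs to length $\lfloor T/4\rfloor\ge2(\nu+5)$.

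Since $T\ge\bar c\ell$, we have $8j2^{-j}\le\sqrt\alpha$ for $j\ge T/2$. By (F), (9), and (12), each window in (3) contains an instant with $|CY|\ge\sqrt\alpha$. All surviving trajectories are thus $(T,\alpha)$-exciting, and the settling time exceeds

$$W\lfloor T/4\rfloor\ge cT\alpha^{-1/(8D+6)}.\qquad∎$$

The long excitation window in Theorem 8 is not essential. With four copies of the lag, two can be observed while the other two are loaded:

$$\begin{aligned}w^+&=\theta,&z_i^+&=wz_i+a_i\quad(i=1,\dots,4),\\ s_1^+&=\textstyle\sum_iv_iz_i,&s_2^+&=\tfrac34s_2+\theta-w,\qquad y=(s_1,s_2)+d.\end{aligned}\tag{13}$$

Here $\Theta=[\frac14,\frac12]$, $\mathbb X=\Theta\times[-2,2]^5\times[-1,1]$, $|a_i|\le1$, $v_i\ge0$, and $\sum_iv_i\le1$. The auxiliary state $s_2$ supplies (3) during the first $O(\ell)$ steps after each initialization of the filter.

**Theorem 9.** *For system (13), if $T\ge3$ and $1\le D\le c\ell$, then*

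$$\tau^*(D,T,\alpha)\ge c\,D\,\alpha^{-1/(8D+6)}.$$

**Proof.** It suffices to treat $T=3$. Start from $w_0=\theta$ with all other states zero, so that $s_2\equiv0$. Use Part II above with $\sigma=64^{2\nu+1}\sqrt\alpha$ and frames of exactly $2(\nu+3)$ steps. Again, $D\le c\ell$ ensures $M\ge4$.

In even frames, the two rounds load $z_1$ and $z_2$, while $v$ selects $z_3$ and $z_4$ in alternate steps. In odd frames, the roles are exchanged. Registers that are not being loaded receive $a_i=0$. The selected register is always zero on the true trajectory, and $v$ is common to all survivors. Hence Part II applies unchanged, and (9) holds for each register.

Let $t\ge t_0+3$. The $s_2$-component of $Y_{t-1}$ equals $(3/4)^{t-t_0-2}$. If this is at least $\sqrt\alpha$, then (3) holds.

Otherwise, $t-4\ge t_0+3\ell/2$, since $\ell\ge1/c$ is large. The steps $t-4,t-3,t-2$ then lie after the first frame, and the error in (9) is at most $\sqrt\alpha$ at each of them. Two of these steps belong to one frame and select the two registers loaded in the preceding frame.

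Each of these registers has been idle for some number $k\le3(\nu+3)$ of steps. Since $Z(\theta)=0$, this multiplies $Z[\theta,\tilde\theta]$ by $\tilde\theta^k\ge64^{-(2\nu+1)}$. By (12), one of the two divided differences still has modulus at least $2\sqrt\alpha$, which proves (3).

The settling time therefore exceeds $2(\nu+3)\lfloor M/4\rfloor\ge cD\alpha^{-1/(8D+6)}$. ∎

## 5. Lower bounds for systems of finite smoothness

For system (8), additional estimator states reduce the exponent of the settling time. Under finite smoothness, this benefit can disappear until the order approaches $T$.

Fix an integer $r\ge1$. Let $\Pi:\mathbb R\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)$, and equal to one on $[-\frac14,\frac14]$. With $\Theta=[0,1]$ and $\mathbb X=\Theta\times[-3,3]$, consider

$$w^+=\theta,\qquad s^+=h(w,u),\qquad y=s+d,\tag{14}$$

where

$$h(w,u)=vw+\omega(\varepsilon)\Big[v'\sin\frac{\pi w}\varepsilon+a\sum_{i\in\mathbb Z}\Pi\Big(\frac w\varepsilon-i\Big)\Big(1-\frac\lambda\varepsilon\operatorname{dist}(g(i),\mathbb Z)\Big)_+\Big].$$

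Here $\omega(\varepsilon)=\varepsilon^r/\log(e/\varepsilon)$ and $g(i)=g_0+g_1i+g_2i^2+g_3i^3$. The input consists of $v,v',\varepsilon,g_0,\dots,g_3\in[0,1]$, $a\in[-1,1]$, and $\lambda\in[0,2]$. For $\varepsilon=0$, set $h=vw$.

The second term of $h$ and its $w$-derivatives up to order $r$ are $O(1/\log(e/\varepsilon))$. Thus $h$ and these derivatives are jointly continuous, and Assumption 1 holds.

**Theorem 10.** *For system (14), if $1\le D\le cT/\ell$, then*

$$\tau^*(D,T,\alpha)\ge\Big\lfloor\frac T4\Big\rfloor\Big\lfloor\frac{c\,\alpha^{-1/(2r)}}{D^3\ell^2}\Big\rfloor,\tag{15}$$

*even if the initial state is known. In particular, if $\alpha\to0$, $T\le\ell^{O(1)}$, and $4r+1\le D\le cT/\ell$, then $\tau^*(D,T,\alpha)=\alpha^{-1/(2r)+o(1)}$.*

**Proof.** The last claim follows from (15) and Proposition 5 with $k=r$. To prove (15), we introduce test inputs, combine them into frames, and verify excitation.

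**Part I.** We use the following theorem of Kashin (1977). There is an absolute constant $\kappa\in(0,1]$ such that, for every even $L$, some subspace $V\subset\mathbb R^L$ of dimension $L/2$ satisfies $\|\mathbf a\|_1\ge\kappa\sqrt L\|\mathbf a\|$ for all $\mathbf a\in V$.

Take $L=4D+4$. For a unit vector $\mathbf a\in V$, let $J(\mathbf a)=\{j:|a_j|\ge\kappa/(2\sqrt L)\}$. The Cauchy–Schwarz inequality gives $\kappa\sqrt L\le\sqrt{|J(\mathbf a)|}+\kappa\sqrt L/2$, so

$$|J(\mathbf a)|\ge\kappa^2L/4.\tag{16}$$

Put

$$q=4L,\quad\beta=\frac{\kappa^2}8,\quad\gamma=\frac\kappa{4\sqrt L},\quad H=\Big\lceil\frac{8q}{\beta^2}\Big\rceil,\quad K=\Big\lfloor\frac{\kappa\,\alpha^{-1/(2r)}}{24\sqrt D\,\ell}\Big\rfloor.$$

Let $W$ be the second factor in (15). We may assume $W\ge1$, which implies $K\ge L$ for small $c$. Fix $\varepsilon=1/K$ and write $\omega=\omega(\varepsilon)$. From $\log(eK)\le2\ell$ and $\gamma\ge\kappa/(12\sqrt D)$, we obtain

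$$\gamma\omega\ge\sqrt\alpha.\tag{17}$$

Identify candidate $i/K$ with its index $i\in\{0,\dots,K\}$. We use three kinds of tests. In each, the amplitudes among $v,v',a$ that are not mentioned are zero, and coefficients of $g$ are taken modulo one.

- The *sine test* has $v'=1$. It vanishes at all candidates.
- The *single test* of $i_0$ has $a=1$, $\lambda=2$, and $g(i)=(i-i_0)/(2K)$. It equals $\omega$ at candidate $i_0$ and vanishes at all others.
- Given a cubic $g$, the *class test* $j\in\{1,\dots,L\}$ has amplitude $a=a_j$, $\lambda=2L/K$, and the cubic $g-j/L$.

To describe class tests, divide $\mathbb R/\mathbb Z$ into $L$ equal half-open arcs centered at the points $j/L$, and each arc into four equal cells. The *class* and the *cell* of $i$ are the arc and the cell containing $g(i)$. Class test $j$ vanishes at all candidates outside class $j$. Its modulus is at least $\omega|a_j|/2$ at candidates in the two inner cells of that class.

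**Part II.** At the start of a frame, declare every ordered pair $(i,i')$ *open* for which $i$ survives and $i'\in\{0,\dots,K\}\setminus\{i\}$. The pair is closed once the input designed for $i$ contains, in this frame, a single or class test with $|h(i'/K,u)|\ge\gamma\omega$. While the number $E$ of open pairs is at least $H^2$, perform the following round.

First consider the indices that occur in more than $E/H$ open pairs. There are fewer than $2H$ of them. Discard them and apply their single tests, identically for all survivors. The outputs stay zero, and no open pair involves these indices any more.

Let $E'$ be the number of pairs still open. If $E'\le E/2$, the round ends. Otherwise, $E'\ge H^2/2$ and every index occurs in at most $2E'/H$ open pairs.

In the latter case, we choose $g$ by polynomial hashing (Wegman and Carter, 1981). For independent uniform coefficients, the values of $g$ modulo one at any four distinct integers are independent and uniform. This is because a nonsingular integer Vandermonde matrix defines a surjective endomorphism of the torus.

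Let $\mathsf p$ be the distribution of the cells of a uniformly chosen open pair, a distribution on $q^2$ points. Draw two open pairs independently. They share an index with probability at most $4/H$, and both indices with probability at most $4/H^2$. If they share zero, one, or two indices, a random $g$ gives them the same pair of cells with probability at most $q^{-2}$, $q^{-1}$, or $1$, respectively. Therefore

$$\mathbb E_g\big[q^2\|\mathsf p\|^2-1\big]\le\frac{4q}H+\frac{4q^2}{H^2}\le\beta^2.$$

Fix $g$ with $q^2\|\mathsf p\|^2-1\le\beta^2$. By the Cauchy–Schwarz inequality, $\mathsf p$ is within total variation distance $\beta/2$ of the uniform distribution.

For a unit vector $\mathbf a\in V$, let $F(\mathbf a)$ be the estimator state after the $L$ class tests with amplitudes $\mathbf a$ and zero outputs. Since $\dim V=2D+2$, Lemma 7 gives a connected set $\mathcal F$ on which $F$ is constant and which contains antipodal points. For every $j$, the set $\mathcal F$ thus contains a vector $\mathbf a^{(j)}$ whose $j$th entry is zero.

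Apply the amplitudes $\mathbf a^{(j)}$ for the survivors in class $j$. Their outputs are indeed zero, and all survivors reach the same estimator state.

An open pair $(i,i')$ with $i$ in class $j$ is now closed if $i'$ lies in an inner cell of a class in $J(\mathbf a^{(j)})$. By (16), these pairs of cells have uniform measure at least $\beta$, and hence $\mathsf p$-measure at least $\beta/2$.

In either case, the round multiplies $E$ by at most $1-\beta/2$. It takes at most $2H+L\le\bar cD$ steps and discards at most $2H$ candidates. After at most $\bar c\ell$ rounds, fewer than $H^2$ pairs are open. Discard their first components and apply the sine test.

Add a zero input at the beginning of the frame and at least one at its end. Since $D\le cT/\ell$, the frame can be given length $\lfloor T/4\rfloor$. With $s_0=0$, all outputs vanish for any $w_0$. Each frame discards at most $\bar cD^2\ell$ candidates, so $W$ frames discard at most $K/2$ if the constant in (15) is small enough.

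**Part III.** For $t>t_0$, we have $CY_{t+1}=h(\cdot,u_t)[\theta,\tilde\theta]$. Let $\theta=i/K$ survive a frame. Let $i'/K$ be a candidate nearest to $\tilde\theta$, at distance $\Delta\le\varepsilon/2$. The sine test gives $|h(\tilde\theta,u)|\ge2\omega\Delta/\varepsilon$. Since $|\theta-\tilde\theta|\le1$, there are three cases.

- If $i'=i$, the divided difference of the sine test has modulus at least $2\omega/\varepsilon$.
- If $i'\ne i$ and $\Delta\ge\varepsilon/4$, it has modulus at least $\omega/2$.
- If $i'\ne i$ and $\Delta<\varepsilon/4$, the test that closed $(i,i')$ takes the same value at $\tilde\theta$ as at $i'/K$. Its divided difference has modulus at least $\gamma\omega$.

By (17), every frame starting after $t_0$ contains an instant with $|CY|\ge\sqrt\alpha$. After $W$ frames, apply $v=1$ and $v'=a=0$ forever, which gives $CY=1$. By (F), the surviving trajectories are $(T,\alpha)$-exciting, and (15) follows. ∎

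## 6. Minimal order of fast estimators

Proposition 4 achieves settling time $O(N_0)$ with order $O(N_0)$. We can now show that this order is essentially necessary.

**Corollary 11.** *Fix $\Lambda\ge1$. There is $c_\Lambda>0$ such that every estimator (4) with settling time at most $\Lambda N_0$ has order*

1. *$D\ge c_\Lambda N_0$ for system (13) if $3\le T\le\Lambda\ell$, and for system (8) if $\bar c\ell\le T\le\Lambda\ell$;*
2. *$D\ge c_\Lambda N_0/\log N_0$ for system (14) with $r=1$ if $\ell\le T\le\alpha^{-1/8}$.*

**Proof.** In the first case, $N_0\le(\Lambda+1)\ell$, so we may assume $D\le c\ell$. Theorems 8 and 9 give

$$cD\exp\big(\ell/(14D)\big)\le\Lambda(\Lambda+1)\ell,$$

which bounds $\ell/D$ in terms of $\Lambda$.

In the second case, $N_0\le2T$. The claim is trivial for bounded $T$, since $D\ge1$. Every $(T,T^{-8})$-exciting trajectory is $(T,\alpha)$-exciting. If $D\le cT/\log T$, then (15) at level $T^{-8}$ gives a settling time of at least $\lfloor T/4\rfloor\lfloor cT\rfloor$. For large $T$, this exceeds $2\Lambda T$. ∎

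In particular, the corollary applies to every estimator (4) that satisfies a bound of the form (7) with $\rho<1$ and $\bar c$ independent of $T$ and $\alpha$.

**Remark 12 (Very long windows).** Some upper restriction on $T$ is necessary. Running all epochs of Proposition 5 in parallel with $k=1$ gives settling time $O(N_0)$ at order $O(\sqrt{T/\alpha})$. For $T\ge\alpha^{-2}$, this order is $O(T^{3/4})$.

## 7. Conclusion

Within the class treated by Schiller and Müller (2023a), there are fixed systems with one parameter for which no continuous estimator of fixed order matches the settling time of MHE as the excitation weakens. In the ranges of Corollary 11, matching it requires memory proportional to the horizon, up to at most a logarithmic factor.

The bounds concern worst-case exciting inputs. They do not cover inputs chosen by the designer, randomized estimators, or discontinuous updates. The exact constant in the exponent of Theorem 8 and the need for the logarithm in Corollary 11 remain open.

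## References

Chong, M.S., Nešić, D., Postoyan, R., and Kuhlmann, L. (2015). Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework. *IEEE Trans. Autom. Control*, 60. arXiv:1403.4647.

DeVore, R.A., Howard, R., and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.*, 63, 469–478.

Guyader, A. and Zhang, Q. (2003). Adaptive observer for discrete time linear time varying systems. *13th IFAC Symposium on System Identification*.

Izydorek, M. and Jaworowski, J. (1995). Antipodal coincidence for maps of spheres into complexes. *Proc. Amer. Math. Soc.*, 123, 1947–1950.

Jenkinson Alvarez, R. (2026). Prediction is not a sufficient memory state. arXiv:2610.13881.

Kashin, B.S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41, 334–351.

Muntwiler, S., Köhler, J., and Zeilinger, M.N. (2023). MHE under parametric uncertainty – Robust state estimation without informative data. arXiv:2312.14049.

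Qureshi, K. (2026). Information limits of replay-free recurrent state migration. arXiv:2611.19345.

Raz, R. (2018). Fast learning requires good memory: A time-space lower bound for parity learning. *J. ACM*, 66(1).

Schiller, J.D. and Müller, M.A. (2023a). A moving horizon state and parameter estimation scheme with guaranteed robust convergence. *22nd IFAC World Congress*. arXiv:2211.09053.

Schiller, J.D. and Müller, M.A. (2023b). Nonlinear moving horizon estimation for robust state and parameter estimation – extended version. arXiv:2312.13175.

Sharan, V., Sidford, A., and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. arXiv:1904.08544.

Tyukin, I.Y., Steur, E., Nijmeijer, H., and van Leeuwen, C. (2013). Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters. *Automatica*, 49. arXiv:0903.2361.

Wegman, M.N. and Carter, J.L. (1981). New hash functions and their use in authentication and set equality. *J. Comput. Syst. Sci.*, 22, 265–279.

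## Appendix A. Proof of Lemma 7

**Proof.** Let $\nu=2D+1$ and $k\ge1$. Cover $\mathbb R^D$ by open sets of diameter at most $1/k$ such that each point lies in at most $D+1$ of them. The connected components of their preimages under $F$ form an open cover of $\mathbb S^\nu$ with the same multiplicity bound.

Choose a finite subcover $O_1,\dots,O_J$ and a subordinate partition of unity $\lambda_1,\dots,\lambda_J$. Define

$$\Gamma(a)=\sum_{i=1}^J\lambda_i(a)\,(i,i^2,\dots,i^\nu)\in\mathbb R^\nu.$$

By the Borsuk–Ulam theorem, $\Gamma(a)=\Gamma(-a)$ for some $a\in\mathbb S^\nu$. These two convex combinations involve at most $2D+2=\nu+1$ distinct points of the moment curve, and such points are affinely independent. Hence $\lambda_i(a)=\lambda_i(-a)$ for all $i$, so some $O_i$ contains both $a$ and $-a$.

The closure $\mathcal F_k$ of this set is compact and connected, contains an antipodal pair, and satisfies $\operatorname{diam}F(\mathcal F_k)\le1/k$. A subsequence of $(\mathcal F_k)$ converges in the Hausdorff metric. Its limit is compact and connected, contains an antipodal pair, and is mapped by $F$ to a single point. ∎
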